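# A Second-Order Guarantee for the Improved Empirical Fisher under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Gradient Descent (NGD) can train over-parameterised models in a number of steps that does not depend on the condition number $\kappa$ of the tangent kernel. Empirical Fisher methods imitate NGD with one gradient per sample, and it has been unclear whether they keep this property beyond two classes. This paper studies the question for the improved empirical Fisher (iEF) method of Wu et al. In the worst case the property is lost: on a three-class linear problem, iEF needs $\Omega(\kappa)$ steps although its continuous-time rate is independent of $\kappa$. The main result is that label noise restores it for the leading part of the spectrum. Suppose that every label has some fixed positive probability and that the leading eigenspace is spread over the $N$ samples. Then, for any number of classes, undamped full-batch iEF with a constant learning rate converges at a rate independent of the $\Theta(N)$ largest eigenvalues. The labels are drawn only once, and the model may be misspecified. For softmax classification on Gaussian features with power-law covariance, iEF reaches any fixed loss in $O(1)$ steps, whereas every algorithm based on logits and batch gradients needs $N^{\Omega(1)}$ steps.

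## 1 Introduction

NGD [1] pre-conditions the gradient with the Fisher matrix. In wide networks this removes the effect of the tangent kernel spectrum on the number of training steps [2]. With $C$ classes, however, the Fisher matrix involves $C-1$ gradients per sample. The empirical Fisher (EF) keeps only the gradient of the observed label, which back-propagation already supplies.

The usual justification of EF requires a well-specified model near its optimum and many samples per parameter. These conditions fail in over-parameterised training, and the second-order interpretation of EF has therefore been questioned [3, 4]. Wu et al. [5] proposed iEF, which normalises each per-sample gradient by the norm of its logit gradient. In their experiments, iEF approximates natural gradient updates well with almost no damping. They also proved a kernel-independent rate for its continuous-time flow.

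A continuous-time rate does not bound the number of steps, because following the flow may require a tiny learning rate. It has thus remained open whether one observed gradient per sample provides the acceleration of a second-order method. Standard sampling arguments do not decide this. The same labels are reused at every step and eventually memorised, so the per-sample gradients do not remain independent.

**Our Contributions:** We first show that the continuous-time guarantee does not survive discretisation, already for $C=3$ (Sec. 4). We then prove that, under label noise, the iEF matrix approximates the Gauss-Newton (GN) matrix up to the tail of its spectrum, uniformly over the parameters (Sec. 5.2). This leads to the main result, a bound on the number of iEF steps that is independent of the sample size and of the leading eigenvalues (Sec. 5.3). Finally, we prove that no algorithm based on batch gradients has such a guarantee (Sec. 6). All proofs are in the appendices.

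## 2 Related Work

**Convergence of Approximate NGD:** Zhang et al. [2] proved fast discrete-time convergence of exact NGD in wide networks. Karakida and Osawa [6] obtained such rates for several structured approximations of the true Fisher matrix. The closest result for iEF is the continuous-time analysis in [5].

**One Gradient per Sample:** Sven [7] applies a truncated pseudo-inverse of the per-sample loss Jacobian. Fast Gauss-Newton [8] uses the same gradient directions as iEF with different weights. That work identifies the omitted curvature as a covariance over the wrong classes, and proves a stationarity result with fixed damping and independent batches. To our knowledge, no earlier result shows that a method of this type removes the dependence on the leading eigenvalues for $C\ge3$.

**Sketching and Lower Bounds:** Sketch-and-project methods, including subsampled NGD, can be insensitive to the leading eigenvalues [9, 10]. Their analyses draw a fresh sketch at each step, whereas the sketch used by iEF is determined by the current predictions. Our treatment of this dependence uses Cover's counting argument [11] and the idea of a small-ball condition [12]. The reduction to Krylov spaces in Appendix E adapts an idea of Chewi et al. [13].

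## 3 Preliminaries

**Classification Setup:** There are $N$ samples with labels $y_n\in\{1,\dots,C\}$ and continuously differentiable logits $z_n(\theta)$, where $\theta\in\mathbb R^P$. Subtracting the mean logit changes neither the loss nor iEF. We therefore take $z_n$ in the space $\mathbb R^C_0$ of zero-sum vectors, and write $z\in V=(\mathbb R_0^C)^N$. Let

$$p_n=\operatorname{softmax}(z_n),\qquad l_n=-\log p_{n,y_n},\qquad \mathcal L=\sum\nolimits_n l_n,\qquad \delta_n=1-p_{n,y_n}.$$

A sample is misclassified unless its label has the strictly largest logit. Unmarked norms are Euclidean or operator norms.

With $A=\nabla_\theta z$, the tangent kernel on $V$ is $K=AA^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The GN matrix is $\hat G=A^\top A$. The Fisher matrix satisfies $v^\top Fv=\sum_n\operatorname{Var}_{c\sim p_n}(Av)_{nc}$, so $F\preceq\hat G/2$.

**The iEF Method:** Let $J$ be the Jacobian of the per-sample losses, and let $s_n=\|\nabla_{z_n}l_n\|^2$. The undamped full-batch iteration and the iEF matrix of [5] are

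$$\theta(t+1)=\theta(t)+\eta v(t),\qquad v=-J^\top(JJ^\top)^{-1}s,\qquad \tilde F^\star=J^\top\operatorname{diag}(s)^{-1}J. \tag{1}$$

Let $q_n$ be $p_n$ conditioned on the wrong classes, and let $r_n=e_{y_n}-q_n$. Then $\nabla_{z_n}l_n=-\delta_nr_n$ and $1\le\|r_n\|^2\le2$. Put $\rho_n=\sqrt{s_n}=\delta_n\|r_n\|$. Define the isometry $U:\mathbb R^N\to V$ by $(Ux)_n=x_nr_n/\|r_n\|$, and the normalised Gram matrix $M=U^\top KU$. Since $J=-\operatorname{diag}(\rho)U^\top A$,

$$\tilde F^\star=A^\top UU^\top A,\qquad v=A^\top UM^{-1}\rho,\qquad U^\top Av=\rho,\qquad \|v\|^2=\rho^\top M^{-1}\rho. \tag{2}$$

The quality of an update is measured in [5] by $\gamma(v)=(v^\top Fv)^{1/2}/|v^\top\nabla\mathcal L|$. The natural gradient attains its minimum $\gamma_{\rm NG}$.

## 4 Unconstrained Logit Issue of iEF

### 4.1 Formal Definition

The constraint $U^\top Av=\rho$ fixes one coordinate of the logit change of each sample. For $C=2$ it fixes the whole change, and iEF is the GN method. For $C\ge3$, it leaves $C-2$ coordinates per sample unconstrained. They have no first-order effect on the loss, so the continuous-time rate does not see them. Their second-order effect can cancel almost all the progress of a finite step.

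### 4.2 A Three-Class Example

Let $N$ be even and let $\phi\in\{\pm1\}^N$ have zero sum. Consider the three-class linear softmax classifier with inputs and labels

$$x_n=\big(e_n,\sqrt{(\kappa-1)/N}\,\phi_n\big)\in\mathbb R^{N+1},\qquad y_n=1,$$

where $\kappa\ge1$. Its kernel has eigenvalue $\kappa$ on $\phi\otimes\mathbb R_0^3$ and eigenvalue $1$ on the orthogonal complement. Start from $z_n=(0,\phi_nw_0,-\phi_nw_0)$.

**Theorem 4.1.**

1. *For every $\eta\in(0,1]$ there is a $w_0\in[0,2]$ such that $l_n(t)\ge\log2$ for all $n$ and all $t\le\kappa/600$.*
2. *Fix any $\eta>0$ and $T$. For all but countably many $w_0$, $\liminf_{\kappa\to\infty}\mathcal L(T)/N\ge\log3$.*

Thus two large eigenvalues are enough to stall iEF. Three orthogonal copies of the example, with the classes shifted cyclically, give the same result with balanced classes.

## 5 Improved Empirical Fisher under Label Noise

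For a logit change $g\in V$, the per-sample gradient measures

$$r_n^\top g_n=\sum\nolimits_{c\ne y_n}q_{nc}\,(g_{n,y_n}-g_{nc}). \tag{3}$$

In Sec. 4.2 the terms of this sum nearly cancel. If the label is the largest coordinate of $g_n$, they cannot cancel, whatever the prediction $q_n$ is. Label noise supplies many such samples for every direction in the leading eigenspace at once.

### 5.1 Assumptions

**Assumption 5.1.** Given the inputs and the model, the labels are independent and $\Pr(y_n=c)\ge\mu>0$ for all $n$ and $c$.

For example, one may start from arbitrary labels and redraw each uniformly with probability $C\mu$.

For $x\in\mathbb R^C$ with ordered coordinates $x_{(1)}\ge\dots\ge x_{(C)}$, define

$$\operatorname{osc}(x)=x_{(1)}-x_{(C)},\qquad \operatorname{sep}(x)=\max\{x_{(1)}-x_{(2)},\ x_{(C-1)}-x_{(C)}\}.$$

For $\omega\in(0,1]$, a subspace $S\subset V$ is *$\omega$-spread* if every $g\in S$ has at least $\omega N$ samples with $\operatorname{osc}(g_n)\ge\omega\|g\|/\sqrt N$. It is *$\omega$-separated* if the same holds with $\operatorname{sep}$ in place of $\operatorname{osc}$. For $C\le3$, an $\omega$-spread subspace is $\omega/2$-separated. For any $C$, a uniformly random subspace of small proportional dimension is separated with high probability (Appendix D). Throughout, $\nu=\mu\omega/2\le1/4$.

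**Assumption 5.2.** An $\omega$-spread subspace $S$ is fixed before the labels are drawn. Its dimension $k\ge1$ satisfies $k\log(2eC^2N/k)\le\nu N/8$.

This allows $k$ to be a constant fraction of $N$. Let $\Pi$ be the orthogonal projection onto $S$, and let $\Pi^\perp=I-\Pi$.

**Assumption 5.3.** There are a convex set $\Theta$ and constants $a>0$ and $b,h\ge0$ such that, for all $\theta,\theta'\in\Theta$,

$$M(\theta)\succeq aI,\qquad \|\Pi^\perp A(\theta)\|^2\le b,\qquad \sum\nolimits_n\big\|z_n(\theta')-z_n(\theta)-\nabla z_n(\theta)(\theta'-\theta)\big\|\le h\|\theta'-\theta\|^2 .$$

We call $\bar\kappa=1+(b+h)/a$ the *tail condition number*. No upper bound is placed on $\|\Pi A\|$. For a linear model with $K\succ0$ and $S$ its leading eigenspace, Assumption 5.3 holds with $\Theta=\mathbb R^P$ and

$$\bar\kappa=1+\lambda_{k+1}/\lambda_{\min}.$$

The results of Secs. 5.2 and 5.3 use Assumptions 5.1–5.3. They all hold on one event, which depends only on $S$ and the labels and has probability at least $1-2e^{-\nu N/8}$.

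### 5.2 Connection to Gauss-Newton and NGD

**Theorem 5.4.** *Let $R(\theta)=\mathcal L(\theta)/N+\|\Pi^\perp z(\theta)\|/\sqrt N$. Simultaneously for all $\theta\in\Theta$,*

$$\tilde F^\star\preceq\hat G\preceq B\,(\tilde F^\star+bI),\qquad B=\frac{20C^2}{\nu\omega^2}\exp\Big(\frac{4R(\theta)}{\nu^{3/2}\omega}\Big). \tag{4}$$

*If $S$ is $\omega$-separated, the inequalities hold with $B=10/(\nu\omega^2)$.*

The theorem includes parameters that have memorised the labels. The order $k=\Theta(N)$ is the best possible, because $\tilde F^\star$ has rank at most $N$ and so (4) forces $\lambda_{N+1}\le Bb$.

**Corollary 5.5.** *Let $v_\lambda=-(\tilde F^\star+\lambda I)^{-1}\nabla\mathcal L$ for $\lambda>0$, and let $v_0=v$. For all $\lambda\in[0,b]$,*

$$\frac{\gamma(v_\lambda)^2}{\gamma_{\rm NG}^2}\le\frac{B\bar\kappa}{2}\cdot\frac{\sum_n\delta_n/(1-\delta_n)}{\sum_n\delta_n^2}.$$

The last factor depends only on the predicted probabilities. The bound is uniform down to zero damping, in line with the robustness observed in [5].

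### 5.3 Convergence Analysis

**Any Number of Classes.** Let $\ell_0\ge1$ be an upper bound on $\max_nl_n(0)$ and on $\|z(0)\|/\sqrt N$. For a target loss $\varepsilon\in(0,1]$, put

$$\tau=\ell_0+\log\frac1\varepsilon,\qquad B_\star=\frac{20C^2}{\nu\omega^2}\exp\Big(\frac{64\tau\sqrt{\bar\kappa}}{\nu^{3/2}\omega}\Big),\qquad \eta_\star=\frac{\varepsilon^2}{B_\star\bar\kappa\ell_0}.$$

**Theorem 5.6.** *Suppose that $\Theta$ contains the closed ball of radius $14\tau\sqrt{N/a}$ around $\theta(0)$. For every $\eta\in(0,\eta_\star]$ there is a $T\le(2\ell_0+8/\varepsilon)/\eta$, depending only on $(\eta,\ell_0,\varepsilon)$, such that iteration (1) satisfies*

$$\frac1N\sum\nolimits_n\Big(l_n(T)-\frac\varepsilon2\Big)_+\le\frac{\varepsilon^2}{2}\cdot\frac{\eta}{\eta_\star}.$$

*In particular, $\mathcal L(T)/N\le\varepsilon$.*

With $\eta=\eta_\star$, the number of steps depends only on $(C,\mu,\omega,\bar\kappa,\ell_0,\varepsilon)$. It is polynomial in $1/\varepsilon$, and it does not involve $N$, $P$ or $\lambda_1,\dots,\lambda_k$. With $\varepsilon=1/2$, the misclassified fraction is at most $\eta/\eta_\star$, since each error costs at least $\log 2$. Training error $\varepsilon'$ is therefore reached in $O(1/\varepsilon')$ steps.

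**Separated Subspaces.** Here the constants are polynomial and the guarantee holds for all time. This case covers every spread subspace when $C=3$, after halving $\omega$.

**Theorem 5.7.** *Let $S$ be $\omega$-separated and let $0<\eta\le\nu\omega^2/(5\bar\kappa)$. Suppose that the iterates stay in $\Theta$, which is automatic when $\Theta=\mathbb R^P$. Then*

$$\mathcal L(t+1)\le\mathcal L(t)-\frac\eta2\sum\nolimits_ns_n(t).$$

*The misclassified fraction, averaged over $0\le t<T$, is at most $8\mathcal L(0)/(N\eta T)$. Moreover, $\limsup_{t\to\infty}t\,\delta_n(t)\le1/\eta$ for every $n$.*

**Remark:** In Sec. 4.2 the leading eigenspace is $1/2$-separated and $\bar\kappa=2$. Hence, for large $N$, redrawing each label with probability 1% replaces the $\Omega(\kappa)$ lower bound by an upper bound independent of $\kappa$. The iEF scaling also matters here. It makes both the first-order gain and the bound on the second-order error proportional to $\sum_ns_n$. The plain EF update instead has $\|Av\|^2\ge\sum_n1/s_n$, which diverges as any sample is fitted.

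### 5.4 Applications

**Power-Law Features.** Let $x_n\sim\mathcal N(0,\Sigma)$ be independent in $\mathbb R^d$, where $d\ge4N$ and $\Sigma$ has eigenvalues $j^{-\beta}$ for some $\beta>1$. Train the logits $Wx_n$ from $W=0$, with labels satisfying Assumption 5.1. The condition number of the kernel grows at least as fast as a constant times $N^\beta$.

**Corollary 5.8.** *For every $\varepsilon\in(0,1]$ there are $\eta$ and $T$, depending only on $(C,\mu,\beta,\varepsilon)$, such that iEF attains $\mathcal L(T)/N\le\varepsilon$ with probability tending to one as $N\to\infty$.*

**Wide Networks.** Fix the data and consider a smooth fully connected network with linear output in the NTK parameterisation. As its width grows, its initial kernel converges [14] and its logit Hessians tend to zero on every ball of fixed radius [15]. Suppose that the limiting kernel is positive definite and that its leading eigenspace satisfies Assumption 5.2. The radius in Theorem 5.6 does not grow with the width. The theorem therefore applies with high probability at large width, with $\bar\kappa$ at most twice its limiting value.

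## 6 Separation from Batch-Gradient Methods

Let $X\in\mathbb R^{N\times d}$ be the data matrix of Sec. 5.4. Computing the logits and a batch gradient takes $2C$ products of the form $Xw$ or $X^\top u$. Gradient descent, momentum, Adam, Shampoo, Muon and L-BFGS access the inputs only through such products.

**Theorem 6.1.** *In the setting of Corollary 5.8, let the eigenbasis of $\Sigma$ be uniformly random and let the labels be independent of $X$. There are $c=c(\beta)>0$ and $\nu=\nu(C,\mu)>0$ with the following property. Any randomised algorithm that knows the labels and accesses $X$ through at most $N^c$ adaptive products outputs a $W$ that misclassifies at least $\nu N/2$ samples, with probability tending to one.*

On the same instances, iEF reaches any fixed loss with a constant number of backward passes. Its advantage therefore cannot be reproduced by any learning-rate schedule or pre-conditioner computed from logits and batch gradients.

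## 7 Conclusions and Future Work

Beyond two classes, whether iEF behaves as a second-order method depends on the labels. Structured labels can hide leading directions from the per-sample gradients and make the number of steps proportional to the condition number. Label noise prevents this along the whole training run, and iEF then becomes insensitive to a number of eigenvalues proportional to the sample size. Natural next steps are mini-batch training and leading eigenspaces that move as features are learned.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[2] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.

[3] J. Martens. New insights and perspectives on the natural gradient method. *JMLR*, 2020.

[4] F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2019.

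[5] X. Wu, W. Yu, C. Zhang, P. Woodland. An improved empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2024.

[6] R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.

[7] S. Bright-Thonney, T. R. Harvey, A. Lukas, J. Thaler. Sven: Singular value descent as a computationally efficient natural gradient method. arXiv:2604.01279, 2026.

[8] M. Korbit, M. Zanon. Fast Gauss-Newton for multiclass cross-entropy. arXiv:2605.06081, 2026.

[9] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.

[10] G. Goldshlager, J. Hu, L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. *ICML*, 2026.

[11] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

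[12] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[14] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[15] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.*, 1978.

## Appendix A: Analysis of the Three-Class Example

*Proof of Theorem 4.1.* Suppose that $z_n=(\alpha,\phi_nw,-\phi_nw)$ up to a common shift of its coordinates. Then

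$$r_n=(1,-\tfrac12,-\tfrac12)-\tfrac12\phi_n\tanh w\,(0,1,-1).$$

The kernel fixes the first term and multiplies the second by $\kappa$. Hence $r_n^\top(Kr)_n=(3+\kappa\tanh^2w)/2$ for all $n$. The quantity $\chi=\delta_n\|r_n\|^2$ is also independent of $n$. By (2), $v$ is the multiple of $A^\top r$ for which $r_n^\top(Av)_n=\chi$. The form of the logits is therefore preserved, and

$$\alpha^+=\alpha+\frac{3\eta\chi}{3+\kappa\tanh^2w},\qquad w^+=w-\frac{\eta\chi\kappa\tanh w}{3+\kappa\tanh^2w}. \tag{5}$$

We always have $\chi\le2$. If $\alpha\le\log2$, then $l_n=\log(1+2e^{-\alpha}\cosh w)\ge\log2$, so $\delta_n\ge1/2$ and $\chi\ge3/4$.

**Part 1.** Since $396/600<\log2$, it suffices to keep every increment of $\alpha$ at most $396/\kappa$. If $\kappa\eta<198$, this holds for any $w_0$.

Otherwise put $w_-=\sqrt\eta/8$ and $w_+=2\sqrt\eta$. Concavity of $\tanh$ gives $\tanh^2w_-\ge\eta/66$ and $\tanh w_+\ge0.96\sqrt\eta$. Whenever $|w|\ge w_-$, we have $\kappa\tanh^2w\ge3$, and the increment of $\alpha$ is at most $396/\kappa$.

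Let $\tilde w_t=(-1)^tw(t)$. For $\tilde w_t\ge w_-$, Eqn. (5) gives

$$\frac{\eta\chi}{2\tanh\tilde w_t}-\tilde w_t\le\tilde w_{t+1}\le\frac{\eta\chi}{\tanh\tilde w_t}-\tilde w_t .$$

While $\alpha\le\log 2$, the value $\tilde w_t=w_-$ therefore gives $\tilde w_{t+1}\ge3\sqrt\eta-w_->w_+$. The value $\tilde w_t=w_+$ gives $\tilde w_{t+1}\le0.09\sqrt\eta<w_-$.

We construct nested closed intervals $I_t$ of initial values such that $\tilde w_t$ maps $I_t$ onto $[w_-,w_+]$. Start with $I_0=[w_-,w_+]$. On $I_t$, for $t\le\kappa/600$, we have $\alpha(t)\le396t/\kappa<\log2$. The continuous function $\tilde w_{t+1}$ thus takes values above $w_+$ and below $w_-$, and it maps some closed subinterval $I_{t+1}$ onto $[w_-,w_+]$. Any $w_0$ in the last interval proves the claim.

**Part 2.** The map (5) is continuous in $(\alpha,w,1/\kappa)$ at $1/\kappa=0$ whenever $w\ne0$. In the limit, $\alpha$ stays at zero and $w^+=w-\eta\chi\coth w$. This map is analytic and non-constant on each open half-line, so only countably many initial values ever reach zero. For every other $w_0$, continuity gives $\alpha(T)\to0$. The claim follows from $l_n\ge\log(1+2e^{-\alpha})$. ∎

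## Appendix B: Uniform Approximation of the Gauss-Newton Matrix

**Lemma B.1.** *Each of the following statements holds with probability at least $1-e^{-\nu N/8}$.*

1. *Every $g\in S$ has at least $\nu N$ samples with $g_{n,y_n}=\max_cg_{nc}$ and $\operatorname{osc}(g_n)\ge\omega\|g\|/\sqrt N$.*
2. *If $S$ is $\omega$-separated, every $g\in S$ has at least $\nu N$ samples for which the differences $g_{n,y_n}-g_{nc}$, $c\ne y_n$, share one sign and have absolute value at least $\omega\|g\|/\sqrt N$.*

*Proof.* The case $g=0$ is trivial, so normalise $\|g\|=\sqrt N$. Define the pattern of $g$ to be the list of truth values of

$$g_{nc}-g_{nc'}\ge0,\qquad g_{nc}-g_{nc'}\ge\omega,$$

over all $n,c,c'$. These are at most $2C^2N$ half-spaces in a $k$-dimensional space. By the standard count of cells in a hyperplane arrangement, there are at most $(2eC^2N/k)^k\le e^{\nu N/8}$ patterns.

The pattern determines which pairs of a sample and a label satisfy the required condition. By spread or separation, at least $\omega N$ samples have a suitable label. For a fixed pattern, the number of samples that receive one is a sum of independent indicators with mean at least $\mu\omega N=2\nu N$. By the Chernoff bound, it is below $\nu N$ with probability at most $e^{-\nu N/4}$. A union bound over the patterns completes the proof. ∎

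The event in Sec. 5.1 is the intersection of these two events. The rest of Appendices B and C is deterministic.

**Lemma B.2.** *For every $\theta$, $\|z\|/\sqrt N\le R(\theta)/(\nu\omega)$.*

*Proof.* Write $g=\Pi z$, $z^\perp=\Pi^\perp z$ and $D=\|z^\perp\|/\sqrt N$. Apply Lemma B.1(1) to $-g$. It gives at least $\nu N$ samples whose label minimises $g_n$, and for which

$$l_n\ge\max_cz_{nc}-z_{n,y_n}\ge\omega\|g\|/\sqrt N-\sqrt2\,\|z_n^\perp\|.$$

Averaging over these samples and using Cauchy–Schwarz gives

$$\omega\|g\|/\sqrt N\le\mathcal L/(\nu N)+\sqrt{2/\nu}\,D.$$

The claim follows from $\|z\|\le\|g\|+D\sqrt N$ and $\sqrt{2\nu}+\nu\omega\le1$. ∎

*Proof of Theorem 5.4.* The first inequality follows from $UU^\top\preceq I$. For the second, we first show that

$$\|U^\top g\|^2\ge\sigma^2\|g\|^2\quad\text{for all }g\in S,\qquad\text{where }\sigma^2=5/B\le1. \tag{6}$$

If $S$ is separated, Eqn. (3) and Lemma B.1(2) give $|r_n^\top g_n|\ge\omega\|g\|/\sqrt N$ on at least $\nu N$ samples. Since $\|r_n\|^2\le2$, Eqn. (6) holds with $\sigma^2=\nu\omega^2/2$.

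In general, put $\Lambda=2R/(\nu^{3/2}\omega)$. By Lemma B.2, at most $2\|z\|^2/\Lambda^2\le\nu N/2$ samples have $\operatorname{osc}(z_n)>\Lambda$. Every other sample has $q_{nc}\ge e^{-\Lambda}/C$ for all $c\ne y_n$. At least $\nu N/2$ of the samples in Lemma B.1(1) are of this second kind. For them, all terms in (3) are non-negative, so

$$r_n^\top g_n\ge\frac{e^{-\Lambda}}C\operatorname{osc}(g_n)\ge\frac{e^{-\Lambda}\omega\|g\|}{C\sqrt N}.$$

This proves (6) with $\sigma^2=\nu\omega^2e^{-2\Lambda}/(4C^2)$.

For any $f\in V$, Eqn. (6) gives $\sigma\|\Pi f\|\le\|U^\top f\|+\|\Pi^\perp f\|$. Hence

$$\|f\|^2\le\sigma^{-2}\big(\|U^\top f\|+2\|\Pi^\perp f\|\big)^2\le B\big(\|U^\top f\|^2+\|\Pi^\perp f\|^2\big).$$

Taking $f=Ax$ for arbitrary $x\in\mathbb R^P$ and using $\|\Pi^\perp A\|^2\le b$ proves (4). ∎

*Proof of Corollary 5.5.* We have $\nabla\mathcal L=-A^\top U\rho$ and $v_\lambda=A^\top U(M+\lambda I)^{-1}\rho$. Since $M\succeq aI$ and $\lambda\le b$,

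$$\Gamma:=-v_\lambda^\top\nabla\mathcal L=\rho^\top M(M+\lambda I)^{-1}\rho\ge\frac{a}{a+\lambda}\|\rho\|^2,$$

$$v_\lambda^\top(\tilde F^\star+bI)v_\lambda=\rho^\top M(M+bI)(M+\lambda I)^{-2}\rho\le\frac{a+b}{a+\lambda}\Gamma .$$

With $F\preceq\hat G/2$ and (4), these give $\gamma(v_\lambda)^2\le B\bar\kappa/(2\|\rho\|^2)$. Also $\|\rho\|^2\ge\sum_n\delta_n^2$.

For any $f\in V$, conditioning on whether $c=y_n$ gives $\operatorname{Var}_{c\sim p_n}f_{nc}\ge\delta_n(1-\delta_n)(r_n^\top f_n)^2$. By Cauchy–Schwarz,

$$\Big(\sum\nolimits_n\delta_nr_n^\top f_n\Big)^2\le\Big(\sum\nolimits_n\frac{\delta_n}{1-\delta_n}\Big)\sum\nolimits_n\operatorname{Var}_{c\sim p_n}f_{nc}.$$

Thus $\gamma_{\rm NG}^{-2}\le\sum_n\delta_n/(1-\delta_n)$, and the claim follows. ∎

## Appendix C: Convergence Analysis

**Lemma C.1.** *Suppose that $\theta,\theta+\eta v\in\Theta$ and that (4) holds at $\theta$ with a constant $B\ge10$. Let $m_n=\log((1-\delta_n)/\delta_n)$. There are numbers $\zeta_n\ge0$ such that the values after the step satisfy*

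$$l_n^+\le l_n-\eta s_n+\zeta_n,\qquad m_n^+\ge m_n+\eta\delta_n-\zeta_n,\qquad \sum\nolimits_n\zeta_n\le\tfrac14\eta^2B\bar\kappa\|\rho\|^2 .$$

*In particular, $\mathcal L^+\le\mathcal L-\frac\eta2\|\rho\|^2$ if $\eta\le2/(B\bar\kappa)$.*

*Proof.* As functions of $z_n$, both $l_n$ and $m_n=z_{n,y_n}-\log\sum_{c\ne y_n}e^{z_{nc}}$ are $\sqrt2$-Lipschitz and have Hessians of norm at most $1/2$. By (2), their derivatives along $(Av)_n$ are $-s_n$ and $\delta_n\|r_n\|^2\ge\delta_n$. The first two inequalities therefore hold with

$$\zeta_n=\tfrac14\eta^2\|(Av)_n\|^2+\sqrt2\,\|z_n(\theta+\eta v)-z_n(\theta)-\eta(Av)_n\|.$$

By (2) and (4), $\|v\|^2\le\|\rho\|^2/a$ and $\|Av\|^2\le B(1+b/a)\|\rho\|^2$. Summing over $n$ and using $\sqrt2\le B/4$ gives the third inequality. ∎

*Proof of Theorem 5.6.* The constant in (4) depends on the length of the trajectory, and the discretisation error depends on that constant. We control both by comparison with a scalar recursion.

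**Comparison Sequence.** Let $\varphi(\ell)=1-e^{-\ell}$ and $\psi(\ell)=\ell-\eta\varphi(\ell)^2$. Since $\eta\le1/2$, the map $\psi$ is increasing and 1-Lipschitz on $[0,\infty)$, and $\psi(\ell)\ge\ell/2$. Put $\ell_{t+1}=\psi(\ell_t)$, and let $T$ be the first time at which $\ell_T\le\varepsilon/2$. Then $\ell_T\ge\varepsilon/4$.

We have $\eta\varphi(\ell_t)^2=\ell_t-\ell_{t+1}$, the function $\varphi$ is increasing, and $1/\varphi(\ell)\le1+1/\ell$. Therefore

$$\eta T\le\int_{\varepsilon/4}^{\ell_0}\Big(1+\frac1\ell\Big)^2d\ell\le2\ell_0+\frac8\varepsilon,\qquad \sum_{t<T}\eta\varphi(\ell_t)\le\int_{\varepsilon/4}^{\ell_0}\Big(1+\frac1\ell\Big)d\ell\le2.4\tau. \tag{7}$$

**Induction.** Call $\theta$ *admissible* if it lies in the ball of the theorem and $\mathcal L(\theta)\le N\ell_0$. At an admissible point,

$$R(\theta)\le2\ell_0+14\tau\sqrt{b/a}\le16\tau\sqrt{\bar\kappa},$$

so (4) holds with $B_\star$. The point $\theta(0)$ is admissible.

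Suppose that $\theta(0),\dots,\theta(t)$ are admissible, with $t\le T$. Lemma C.1 applies to the steps between them, and $\eta\le2/(B_\star\bar\kappa)$. Hence $\sum_{i<t}\eta\|\rho(i)\|^2\le2N\ell_0$. For $j\le t$, the accumulated errors $E_n(j)=\sum_{i<j}\zeta_n(i)$ then satisfy

$$\frac1N\sum\nolimits_nE_n(j)\le\frac{\eta B_\star\bar\kappa\ell_0}2=\frac{\varepsilon^2\eta}{2\eta_\star}. \tag{8}$$

Since $s_n\ge\varphi(l_n)^2$, each step obeys $l_n^+\le\psi(l_n)+\zeta_n$. Monotonicity and the Lipschitz bound of $\psi$ give

$$l_n(j)\le\ell_j+E_n(j). \tag{9}$$

It follows that $\delta_n(j)\le\varphi(\ell_j)+\min\{1,E_n(j)\}\le\varphi(\ell_j)+\sqrt{E_n(j)}$. By (8) and $\rho_n\le\sqrt2\delta_n$,

$$\|\rho(j)\|/\sqrt N\le\sqrt2\,\varphi(\ell_j)+\varepsilon .$$

If $t<T$, Eqn. (7) now gives

$$\|\theta(t+1)-\theta(0)\|\le\sum_{j\le t}\frac{\eta\|\rho(j)\|}{\sqrt a}\le\big(3.4\tau+2\ell_0+8\big)\sqrt{N/a}\le14\tau\sqrt{N/a}.$$

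Thus $\theta(t+1)$ lies in the ball. Lemma C.1 applies to this step as well and shows that the loss does not increase, so $\theta(t+1)$ is admissible. The induction reaches $t=T$, where (8) and (9) prove the theorem. ∎

*Proof of Theorem 5.7.* With $B=10/(\nu\omega^2)$, the condition on $\eta$ is $\eta\le2/(B\bar\kappa)$. Lemma C.1 gives the descent inequality, and hence

$$\sum_t\sum_n\delta_n(t)^2\le\sum_t\|\rho(t)\|^2\le2\mathcal L(0)/\eta .$$

A misclassified sample has $\delta_n\ge1/2$, which proves the bound on the training error. The same sum shows that $\delta_n(t)\to0$ and $\sum_t\zeta_n(t)<\infty$.

Fix $n$ and put $\bar m(t)=m_n(t)-\sum_{j\ge t}\zeta_n(j)$. By Lemma C.1, $\bar m(t+1)\ge\bar m(t)+\eta\delta_n(t)$. Since $\delta_ne^{m_n}=1-\delta_n$,

$$e^{\bar m(t+1)}-e^{\bar m(t)}\ge\eta\,(1-\delta_n(t))\,e^{\bar m(t)-m_n(t)}=\eta-o(1).$$

Therefore $1/\delta_n(t)\ge e^{\bar m(t)}\ge(\eta-o(1))\,t$. ∎

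## Appendix D: Gaussian Features

Three standard facts are used.

- **(G1)** The singular values of a standard Gaussian $n\times m$ matrix, $n\ge m$, lie within $\sqrt n\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ [16].
- **(G2)** A matrix with $N$ independent $\mathcal N(0,\Sigma')$ rows has norm $O\big(\sqrt{N\|\Sigma'\|}+\sqrt{\operatorname{tr}\Sigma'}\big)$ with probability at least $1-e^{-N/2}$. This is Chevet's inequality with Gaussian concentration [17].
- **(G3)** There is a universal $c_0\in(0,1]$ such that, with probability tending to one, a uniformly random subspace of $\mathbb R^N$ of dimension at most $N/2$ satisfies $\|f\|_1\ge c_0\sqrt N\|f\|$ for all its vectors. This is Kashin's theorem [18].

*Proof of Corollary 5.8.* Let $S_0$ be spanned by the leading $k_0=\lfloor c_1N\rfloor$ left singular vectors of $X$, where $c_1\le1/2$. Let $S=S_0\otimes\mathbb R_0^C$. The law of $X$ is invariant under left rotations, so $S_0$ is uniformly random. By (G3) and the Paley–Zygmund inequality, every $f\in S_0$ has at least $c_0^2N/4$ coordinates of absolute value at least $c_0\|f\|/(2\sqrt N)$.

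Each $g\in S$ has a class $c$ with $\|g_{\cdot c}\|\ge\|g\|/\sqrt C$, and $\operatorname{osc}(g_n)\ge|g_{nc}|$. Hence $S$ is $\omega$-spread with $\omega=c_0^2/(4\sqrt C)$. Choose $c_1=c_1(C,\mu)>0$ small enough for Assumption 5.2.

Work in the eigenbasis of $\Sigma$, and let $X_{>j}$ consist of the columns after the $j$-th. For any given $1\le j\le N$, (G2) gives

$$\|X_{>j}\|=O_\beta\big(\sqrt N\,j^{-\beta/2}\big). \tag{10}$$

Since $K=XX^\top\otimes I$ and $\lambda_{k_0+1}(XX^\top)\le\|X_{>k_0}\|^2$, we can take $b=O_\beta(Nk_0^{-\beta})$. Applying (G1) to the first $4N$ columns gives $XX^\top\succeq aI$ with $a=(4N)^{-\beta}N/4$. As $h=0$, the tail condition number is bounded in terms of $(C,\mu,\beta)$. Apply Theorem 5.6 with $\Theta=\mathbb R^P$ and $\ell_0=\max\{1,\log C\}$. ∎

**Random Subspaces Are Separated.** Write a uniformly random $k$-dimensional subspace of $V$ as the range of a standard Gaussian map $Z$ with independent blocks $Z_n$. Choose $t_C>0$ such that $\Pr(\operatorname{sep}(Z_nw)\ge t_C)\ge3/4$ for unit $w$. By the pattern count in Lemma B.1, these events form a class of VC dimension $O_C(k)$ as $w$ varies. If $k/N$ is below a small constant depending on $C$, the uniform law of large numbers [17] shows that, with probability tending to one, each event holds for at least $N/2$ samples. By (G1), $\|Z\|\le3\sqrt{CN}$. The range is then separated with $\omega=\min\{1/2,\,t_C/(3\sqrt C)\}$.

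## Appendix E: Lower Bound for Batch-Gradient Methods

*Proof of Theorem 6.1.* Take $S_0$, $S$, $k_0$, $\omega$ and $\nu$ from the proof of Corollary 5.8. Add $C$ products that compute the output logits, and pad the algorithm so that it makes $m=\lfloor N^c\rfloor+C$ products in total. Condition on the labels and on its random seed.

By rotational invariance, $X=\sqrt N\,O_1DO_2^\top$, where $O_1$ and $O_2$ are independent Haar matrices. They are independent of the rectangular diagonal matrix $D$, whose entries are $\varsigma_1\ge\dots\ge\varsigma_N$.

**Form of the Answers.** Reveal $O_1$ and $O_2$ only as needed, on growing subspaces $\mathcal E_1\subset\mathbb R^N$ and $\mathcal E_2\subset\mathbb R^d$. Given the past, each $O_i$ is a uniformly random isometry from $\mathcal E_i^\perp$ to $(O_i\mathcal E_i)^\perp$.

For a query $Xw$, the vector $O_2^\top w$ is therefore a known vector in $\mathcal E_2$ plus a multiple of a uniform unit vector in $\mathcal E_2^\perp$. Generate that unit vector by projecting and normalising a fresh standard Gaussian vector. Add $O_2^\top w$ to $\mathcal E_2$, add $DO_2^\top w$ to $\mathcal E_1$, and reveal $O_1$ on the latter vector. Queries $X^\top u$ are treated symmetrically.

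Let $\xi_j\in\mathbb R^m$ collect the $j$-th coordinates of the $m$ fresh vectors. The $\xi_j$ are independent standard Gaussian vectors, independent of $D$. By induction, after $i$ queries every vector in $\mathcal E_1$ or $\mathcal E_2$ has coordinates $\langle\xi_j,p(\varsigma_j)\rangle$ for $j\le N$, where $p$ is an $\mathbb R^m$-valued polynomial of degree at most $i$. Consequently, every linear combination $f$ of answers $Xw$ satisfies

$$(O_1^\top f)_j=\varsigma_j\langle\xi_j,p(\varsigma_j)\rangle,\qquad\deg p\le m. \tag{11}$$

The estimates below hold for all such $p$ simultaneously, with probability tending to one.

**Density of Singular Values.** Apply (G1) to the first $\lfloor\sqrt N\rfloor$ columns in the eigenbasis of $\Sigma$, and (10) to the others. Weyl's inequality gives

$$\varsigma_j=j^{-\beta/2}+O(N^{-1/4})\qquad\text{for }j\le\sqrt N .$$

Put $x_0=m^{-5\beta/2}$, and divide $[0,x_0]$ into $m^3$ cells of width $\Delta=x_0/m^3$. Consecutive points $j^{-\beta/2}$ with $j\ge m^5$ are at most $\beta\Delta/(2m^2)$ apart. For large $N$, the middle third of each cell thus contains at least $4m$ of them, and their indices are at most $9m^{11}$.

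For small enough $c$, we have $9m^{11}\le\sqrt N$ and $N^{-1/4}=o(\Delta)$. In each cell we can then select $4m$ values $\varsigma_j\ge\Delta/4$, using only $D$. By (G1) and a union bound, the corresponding $4m\times m$ matrix with rows $\xi_j$ has least singular value at least $\sqrt m/2$ in every cell. Similarly, $\|\xi_j\|\le2\sqrt m$ for all $j\le N$.

**Size of the Tail.** Let $p_{\max}=\|p(x^*)\|$ be the maximum of $\|p\|$ on $[0,x_0]$. Markov's inequality for polynomials, applied to each scalar projection of $p$, gives $\|p'\|\le2m^2p_{\max}/x_0$ on this interval. So $\|p(x)-p(x^*)\|\le2p_{\max}/m$ on the cell of $x^*$. Summing over the selected indices in that cell,

$$\Big(\sum\nolimits_j\langle\xi_j,p(\varsigma_j)\rangle^2\Big)^{1/2}\ge\Big(\frac{\sqrt m}2-8\Big)p_{\max}\ge p_{\max}.$$

By (11), $\|f\|\ge\Delta p_{\max}/4$.

For $j>k_0$, Eqn. (10) gives $\varsigma_j=O(N^{-\beta/2})\le x_0$. Hence

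$$\operatorname{dist}(f,S_0)=O\big(N^{(1-\beta)/2}\sqrt m\,p_{\max}\big)=O\big(N^{(1-\beta)/2}m^{(7+5\beta)/2}\big)\|f\| .$$

This is $o(\|f\|)$ when $c=c(\beta)$ is small. Applying it to each column of the centred output logits gives $\|\Pi^\perp z\|\le o(1)\|z\|$.

**Misclassified Samples.** If $z=0$, every sample is misclassified. Otherwise let $g=\Pi z$. By Lemma B.1(1) applied to $-g$, at least $\nu N$ samples have a label that minimises $g_n$, with $\operatorname{osc}(g_n)\ge\omega\|g\|/\sqrt N$. Such a sample is correctly classified only if $\sqrt2\|(\Pi^\perp z)_n\|\ge\omega\|g\|/\sqrt N$. This holds for only $o(N)$ samples, so at least $\nu N/2$ samples are misclassified. ∎

## Appendix F: Limitations

**Size of the Constants.** The bound in Theorem 5.6 is exponential in $\sqrt{\bar\kappa}/(\nu^{3/2}\omega)$, so it does not prescribe a practical learning rate. For $C\ge4$, the exponential dependence on $R$ in Theorem 5.4 cannot be removed in general. Take $C=4$, let $S$ be spanned by $g$ with $g_n=(1,1,-1,-1)$, and let $K=I+(\kappa-1)\Pi$. Choose $z_n=\pm tg_n$ with the label in the larger pair. Then $R=O(1+t)$ and $\|U^\top g\|=O(e^{-2t})\|g\|$, which forces $B=\Omega(e^{4t})$ as $\kappa\to\infty$. We do not know whether the number of steps must also be exponential in $\sqrt{\bar\kappa}$.

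**Scope.** The convergence results concern full-batch training, with a subspace $S$ that does not depend on the label noise. They count steps and backward passes, and each iEF step also solves an $N\times N$ linear system. They bound the training loss on the noisy labels and make no claim about generalisation.
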